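# THE OPTIMAL DETERMINISTIC RESIDUAL RATE FOR VARIATIONAL INEQUALITY PROBLEMS OF UNIFORMLY CONTINUOUS MONOTONE OPERATORS IN HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast a monotone variational inequality can be solved when its operator is only uniformly continuous. Suppose that the operator has a concave modulus of continuity $\omega$ and that a solution lies within distance $R$ of the starting point. In an infinite-dimensional Hilbert space, the smallest residual that a deterministic method can guarantee after $N$ evaluations is, up to absolute constants,

$$\int_0^1\omega\Big(\frac{R}{\sqrt N}\,e^{-u\sqrt N}\Big)\,du .$$

This rate is attained by a projection algorithm which is given $R$ and the tolerance, but no information about $\omega$. For example, the modulus $\log^{-a}(1/t)$ with $0<a<1$ has the optimal rate $N^{-a/2}$.

*2020 Mathematics Subject Classification.* 47H05, 47J20, 65K15, 68Q25.

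*Key words and phrases.* Variational inequality, monotone operator, uniform continuity, projection method, oracle complexity.

## 1. Introduction

Throughout, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed and convex, and $A$ maps $H$ into itself. We consider the problem of finding $x^*\in C$ with

$$\langle Ax^*,y-x^*\rangle\ge0,\quad\forall\,y\in C, \tag{1}$$

and write $VI(C,A)$ for its solution set. The accuracy of a point $x\in C$ is measured by the residual

$$\operatorname{res}(x)=\operatorname{dist}\big(0,Ax+N_C(x)\big),$$

where $N_C$ is the normal cone. It dominates $\|x-P_C(x-Ax)\|$, and it equals $\|Ax\|$ when $C=H$.

The classical projection methods were designed for Lipschitz operators. An example is the method of Tseng [20],

$$\begin{cases}y_n=P_C(x_n-\tau Ax_n),\\ x_{n+1}=y_n-\tau(Ay_n-Ax_n).\end{cases}$$

Much later work replaces Lipschitz continuity by uniform continuity. In particular, Hu, Wang, Tan and Wang [11] choose the step size by the Armijo condition

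$$\tau_n\|Aw_n-Ay_n\|\le\mu\|w_n-y_n\|,\qquad y_n=P_C(w_n-\tau_nAw_n),$$

inside an inertial viscosity scheme. They prove strong convergence for uniformly continuous, sequentially weakly continuous, pseudomonotone operators, in the presence of a fixed point constraint. Their theorem gives no rate, and it leaves open what the passage to uniform continuity costs, even for monotone operators.

The rates that we know of concern moduli of power type. For monotone $L$-Lipschitz operators, the optimal residual after $N$ evaluations is of order $LR/N$, where $R$ bounds the initial distance to a solution [8, 21, 3]. For $\nu$-Hölder operators, Dang and Lan [5] obtained the residual rate $N^{-\nu/2}$, also under pseudomonotonicity. In the monotone Hölder case, the weaker dual gap criterion can be reduced at the rate $N^{-(1+\nu)/2}$ [16, 19], and [13] records the optimality of that rate for $\nu=0$ and $\nu=1$.

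For nonsmooth or stochastic problems, small residuals are usually obtained by recursive regularization [1, 6, 4], which costs up to three logarithmic factors. Lee and Kim [14] recently proved a lower bound with one logarithmic factor in a stochastic model.

In this paper we find the optimal deterministic rate for monotone operators with an arbitrary concave modulus $\omega$. For real $N\ge1$, put

$$W_N=\int_0^1\omega\Big(\frac{R}{\sqrt N}e^{-u\sqrt N}\Big)du=\frac1{\sqrt N}\int_0^{\sqrt N}\omega\Big(\frac{R}{\sqrt N}e^{-s}\Big)ds. \tag{2}$$

We give an algorithm that reaches a residual of order $W_N$ with $O(N)$ evaluations and does not know $\omega$ (Theorem 3.4). We then show that, in infinite dimensions, no deterministic method improves on this by more than an absolute factor, even if it knows $\omega$ and $C=H$ (Theorem 3.6).

For a power modulus, (2) is governed by the single scale $R/\sqrt N$. In general about $\sqrt N$ dyadic scales contribute, and both proofs must account for all of them together. One consequence is new already for Lipschitz operators. If such an operator is also bounded, the number of evaluations needed for a fixed small tolerance grows like the *square* of the logarithm of its Lipschitz constant. Section 4 works out this and other examples.

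## 2. Preliminaries

We use the following notions.

(a) $A$ is *monotone* if $\langle Ax-Ay,x-y\rangle\ge0$ for all $x,y\in H$.

(b) A *modulus* is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ that vanishes at $0$ and nowhere else. The operator $A$ *has modulus* $\omega$ if $\|Ax-Ay\|\le\omega(\|x-y\|)$ for all $x,y\in H$. Every uniformly continuous operator on $H$ has a modulus. By concavity, $t/\omega(t)$ is nondecreasing, so

$$\omega(d)\le\omega(r)\max\{1,d/r\},\quad\forall\,d\ge0,\ r>0. \tag{3}$$

(c) A *residual pair* is a pair $(y,g)$ with $y\in C$ and $g\in Ay+N_C(y)$. It satisfies $\operatorname{res}(y)\le\|g\|$. If $A$ is monotone, any two residual pairs satisfy $\langle g-g',y-y'\rangle\ge0$.

(d) A *deterministic method with $N$ evaluations* evaluates $A$ at no more than $N$ points and returns a point of $C$. Each of these points is an arbitrary function of $C$ and of the values seen before it.

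Fix $x_0\in H$. We denote by $E_N(\omega,R)$ the infimum, over the methods in (d), of the worst-case residual of the output. The worst case is taken over all $C$ and all monotone $A$ with modulus $\omega$ for which $VI(C,A)$ has a point within distance $R$ of $x_0$.

**Lemma 2.1** ([9])**.** *Let $S_1,\dots,S_k$ be continuous real functions on the simplex of probability vectors $\lambda\in\mathbb R^k$, and suppose that $\sum_i\lambda_iS_i(\lambda)\ge0$ for all $\lambda$. Then there is $\lambda$ with $S_i(\lambda)\ge0$ for all $i$.*

*Proof.* By the Hartman–Stampacchia theorem, some $\lambda$ satisfies $\sum_i(\lambda_i'-\lambda_i)S_i(\lambda)\ge0$ for every $\lambda'$ in the simplex. Let $\lambda'$ run through the vertices. □

**Lemma 2.2.** *$W_N$ is nonincreasing and $NW_N$ is nondecreasing in $N$. Moreover, with $\rho=R/\sqrt N$,*

$$\omega(\rho e^{-\sqrt N})\le W_N,\qquad \omega(\rho)\le2\sqrt N\,W_N. \tag{4}$$

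*Proof.* The first integral in (2) gives the monotonicity of $W_N$ and the first inequality. Next,

$$NW_N=\int_0^{\sqrt N}\sqrt N\,\omega\big(Re^{-s}/\sqrt N\big)\,ds,$$

and the integrand is nondecreasing in $N$ by concavity. Finally, $\sqrt N\,W_N\ge\int_0^1e^{-s}\omega(\rho)\,ds\ge\omega(\rho)/2$. □

Given finitely many pairs $(y_i,g_i)\in H\times H$ and a probability vector $\lambda$, their *aggregate* is the triple

$$x=\sum_i\lambda_iy_i,\qquad v=\sum_i\lambda_ig_i,\qquad V=\sum_i\lambda_i\langle g_i-v,y_i-x\rangle .$$

Expanding the inner products gives, for all $y,g\in H$,

$$V=\frac12\sum_{i,l}\lambda_i\lambda_l\langle g_i-g_l,y_i-y_l\rangle,\qquad \sum_i\lambda_i\langle g-g_i,y-y_i\rangle=\langle g-v,y-x\rangle+V. \tag{5}$$

These identities yield the following case of the transportation formula.

**Lemma 2.3** ([2])**.** *Let $A$ be monotone, let $(x,v,V)$ be an aggregate of residual pairs, and let $(y,g)$ be a residual pair. Then $V\ge0$ and $\langle g-v,y-x\rangle\ge-V$. If $(y,g)$ is added with weight $\beta\in(0,1)$ and the old weights are multiplied by $1-\beta$, the new aggregate is*

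$$x'=x+\beta(y-x),\quad v'=v+\beta(g-v),\quad V'=(1-\beta)\big(V+\beta\langle g-v,y-x\rangle\big). \tag{6}$$

## 3. Main results

We work under the following conditions.

**Condition 3.1.** $C$ is a nonempty closed convex subset of $H$.

**Condition 3.2.** $A:H\to H$ is monotone and has modulus $\omega$.

**Condition 3.3.** There is $p\in VI(C,A)$ with $\|x_0-p\|\le R$.

For $w,v\in H$ and $\tau>0$, define $\mathcal T(w,v,\tau)=(y,g,\xi)$ by

$$y=P_C\big(w-\tau(Aw-v)\big),\qquad g=v+\frac{w-y}{\tau}+Ay-Aw,\qquad \xi=\|Ay-Aw\|^2-\frac{\|w-y\|^2}{\tau^2}.$$

This is Tseng's step for the operator $A-v$. It uses two evaluations and one projection.

---

**Algorithm 3.1**

**Initialization:** Given $x_0\in H$, $R>0$ and a tolerance $\varepsilon>0$, put $\alpha=\varepsilon/11$ and $n=1$.

**Step 1.** Put $N=n^2$, $\tau=R/(N\alpha)$ and $w_0=x_0$. For $k=0,\dots,N-1$ compute

$$(y_k,g_k,\xi_k)=\mathcal T(w_k,0,\tau),\qquad w_{k+1}=w_k-\tau g_k .$$

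Let $(x,v,V)$ be the aggregate of the pairs $(y_k,g_k)$ with equal weights. Put

$$\eta=\alpha/n,\qquad U_j=2^{-j}\alpha R,\qquad \sigma_j=\eta(1+2^{-j}N),\qquad j=0,\dots,2n .$$

**Step 2.** While $V>U_{2n}$, but at most $90N$ times, make the following trial. Let $j$ be the smallest index with $V>U_j$, and compute

$$\beta=\frac{\eta}{\sigma_j},\qquad\tau=\frac{U_j}{\sigma_j^2},\qquad (y,g,\xi)=\mathcal T\Big(x-\frac\tau\beta v,\ v,\ \tau\Big).$$

- If $\xi\le\sigma_j^2$, *accept* the trial and update $(x,v,V)$ by (6).
- Otherwise *reject* it. Keep $(x,v,V)$, and simultaneously replace $\sigma_l$ by $\sigma_l+2^{j-l}\sigma_j$ for $l=j,\dots,2n$.

**Step 3.** Compute $(y,g,\xi)=\mathcal T(x,v,4^{-n}R/\alpha)$. If $\|g\|\le\varepsilon$, stop and return $y$. Otherwise double $n$ and return to **Step 1**.

---

We always have $\sigma_j>\eta$, so $\beta\in(0,1)$ and the algorithm is well defined. Step 1 makes $v$ small. Step 2 reduces $V$ by an exponentially large factor while keeping $v$ small. The number $\sigma_j$ estimates the oscillation of $A$ at the scale that corresponds to $V\approx U_j$.

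**Lemma 3.1.** *Assume Conditions 3.1 and 3.2, and let $(y,g,\xi)=\mathcal T(w,v,\tau)$. Then $(y,g)$ is a residual pair and*

$$\tau\|g-v\|^2-2\langle g-v,w-y\rangle=\tau\xi . \tag{7}$$

*If $\sigma>0$ and $\omega(\tau\sigma)\le\sigma$, then $\xi\le\sigma^2$.*

*Proof.* We have $\tau(g-Ay)=w-\tau(Aw-v)-y\in N_C(y)$. Identity (7) follows by squaring $\tau(g-v)-(w-y)=\tau(Ay-Aw)$. If $\omega(\tau\sigma)\le\sigma$, then (3) gives $\|Ay-Aw\|\le\max\{\sigma,\|w-y\|/\tau\}$, and hence $\xi\le\sigma^2$. □

**Lemma 3.2.** *Assume Conditions 3.1–3.3, and suppose that $N=n^2$ satisfies $W_N\le\alpha/4$. Then Step 1 ends with $\|v\|^2\le5\alpha^2$ and $V\le6U_0$.*

*Proof.* Let $\rho=R/n$ and $d_k=\|w_k-y_k\|$. By (4), $\omega(\rho)\le n\alpha/2$, that is, $\tau\omega(\rho)\le\rho/2$. Then (3) gives $\tau\|Ay_k-Aw_k\|\le\frac12\max\{\rho,d_k\}$, and so $\tau^2\xi_k\le\frac14\rho^2-\frac34d_k^2$. By (7) with $v=0$, every $u\in H$ satisfies

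$$\|w_{k+1}-u\|^2\le\|w_k-u\|^2-2\tau\langle g_k,y_k-u\rangle+\tfrac14\rho^2-\tfrac34d_k^2. \tag{8}$$

Take $u=p$. Since $(p,0)$ is a residual pair, $\langle g_k,y_k-p\rangle\ge0$. Summing (8) and using $N\rho^2=R^2$, we get

$$\|w_k-p\|^2\le\tfrac54R^2\quad(k\le N),\qquad d_k^2\le\tfrac53R^2\quad(k<N).$$

Because $\tau N=R/\alpha$, it follows that

$$\|v\|=\frac{\|w_0-w_N\|}{\tau N}\le\Big(1+\sqrt{5/4}\Big)\alpha\le\sqrt5\,\alpha .$$

Also $\|y_k-w_0\|\le(1+\sqrt{5/4}+\sqrt{5/3})R\le3.41R$, and the same bound holds for $\|x-w_0\|$. Summing (8) with $u=x$ now yields

$$V=\frac1N\sum_k\langle g_k,y_k-x\rangle\le\frac{\|w_0-x\|^2+R^2/4}{2\tau N}\le6\alpha R .\qquad\square$$

**Lemma 3.3.** *Under the assumptions of Lemma 3.2, Step 2 ends with $V\le U_{2n}$ and $\|v\|\le9\alpha$.*

*Proof.* Keep the notation $\rho=R/n$. Let $\Phi$ be the continuous piecewise linear function on $[0,\infty)$ with $\Phi(0)=0$ and with slope $2\eta\sigma_j/U_j$ on

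- $(U_0,\infty)$ for $j=0$,
- $(U_j,2U_j)$ for $0<j<2n$,
- $(0,2U_{2n})$ for $j=2n$.

The sequence $2^j\sigma_j$ is nondecreasing in $j$ at the start, and a rejection preserves this. Hence $\Phi$ is always concave. We follow the nonnegative quantity

$$\Psi=\|v\|^2+\Phi(V).$$

By Lemma 3.2 and $N\eta^2=\alpha^2$, its initial value is at most

$$5\alpha^2+12\eta\sigma_0+4\eta\sum_{j=1}^{2n}\sigma_j\le5\alpha^2+24\alpha^2+12\alpha^2=41\alpha^2. \tag{9}$$

**Claim 1.** *An accepted trial that changes $V$ to $V'$ increases $\Psi$ by at most $\eta^2(1-2V'/V)$.*

Put $b=g-v$ and $w=x-(\tau/\beta)v$. By (6),

$$\frac{V'}{1-\beta}-V=\beta\langle b,y-w\rangle-\tau\langle b,v\rangle,\qquad \|v'\|^2-\|v\|^2=2\beta\langle b,v\rangle+\beta^2\|b\|^2 .$$

Multiply the first equality by $2\beta/\tau$ and add the second. The terms $\langle b,v\rangle$ cancel, and (7) gives

$$\|v'\|^2-\|v\|^2+\frac{2\beta}{\tau}\Big(\frac{V'}{1-\beta}-V\Big)=\beta^2\xi\le\eta^2 .$$

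The number $2\beta/\tau=2\eta\sigma_j/U_j$ is the left derivative of $\Phi$ at $V$. By concavity, $\Phi(V')-\Phi(V)\le(2\beta/\tau)(V'-V)$. Since $V'/(1-\beta)\ge V'+\beta V'$, the increase of $\Psi$ is at most

$$\eta^2-\frac{2\beta^2}{\tau}V'=\eta^2\Big(1-\frac{2V'}{U_j}\Big).$$

The claim follows from $U_j<V$.

**Claim 2.** *There are at most $8N$ rejections, and together they increase $\Psi$ by at most $32\alpha^2$.*

By Lemma 3.1, a rejection at index $j$ implies $\sigma_j<\omega(U_j/\sigma_j)$. This is impossible for $j=0$, because $\sigma_0\ge n\alpha\ge\omega(\rho)$ and $U_0/\sigma_0\le\rho$. For $j\ge1$ it implies

$$\sigma_j<s_j:=2^{-j/2}n\alpha+\omega(2^{-j/2}\rho),$$

since $\sigma_j\ge2^{-j/2}n\alpha$ gives $U_j/\sigma_j\le2^{-j/2}\rho$. Comparing the sum with an integral, we obtain

$$\sum_{j=1}^{2n}s_j\le\frac{n\alpha}{\sqrt2-1}+\frac{2}{\log2}\int_0^{n\log2}\omega(\rho e^{-s})\,ds\le3n\alpha+3nW_N\le4n\alpha .$$

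A rejection at index $j$ doubles $\sigma_j$, and $\sigma_j$ never decreases. So the values of $\sigma_j$ just before the rejections at index $j$ sum to at most $2s_j$. Over all indices these values sum to at most $8n\alpha$. Each of them exceeds $\eta$, so there are at most $8n\alpha/\eta=8N$ rejections.

A rejection at index $j$ raises $\Phi$ at every point by at most

$$2\eta\sigma_j\Big(\sum_{l=j}^{2n}2^{j-l}+2^{j-2n}\Big)=4\eta\sigma_j .$$

The total increase is therefore at most $4\eta\cdot8n\alpha=32\alpha^2$.

**Claim 3.** *Step 2 reaches $V\le U_{2n}$ within $90N$ trials, and then $\|v\|\le9\alpha$.*

Suppose that $k$ trials have been accepted and that still $V>U_{2n}$. Since $r\ge1+\log r$ for $r>0$, Claim 1 bounds the increase at each of them by $-\eta^2+2\eta^2\log(V/V')$. The logarithms telescope to at most $\log(6\cdot4^n)$, and $2\log(6\cdot4^n)\le7N$. Together with (9) and Claim 2, this gives

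$$0\le\Psi\le(41+32+7)\alpha^2-k\eta^2=(80N-k)\eta^2 .$$

Hence $k\le80N$, and $V\le U_{2n}$ is reached after at most $80N+1+8N\le90N$ trials. The last trial, if there is one, raises $\Psi$ by at most $\eta^2\le\alpha^2$. So $\|v\|^2\le81\alpha^2$ at the end. □

**Theorem 3.4.** *Assume Conditions 3.1–3.3, and let $M\ge1$ satisfy $44\,W_M\le\varepsilon$. Then Algorithm 3.1 stops after at most $1000M$ evaluations of $A$ and $500M$ projections onto $C$. It returns a point $y\in C$ with $\operatorname{res}(y)\le\varepsilon$.*

*Proof.* Any returned point has residual at most $\varepsilon$, by Lemma 3.1. Let $n$ be the first power of two with $n^2\ge M$, and suppose that the algorithm reaches this value. Then $N=n^2<4M$ and $W_N\le\alpha/4$. We show that the test in Step 3 succeeds.

Put $\delta=4^{-n}R$. Since $ne^n\le4^n$, (4) gives $\omega(\delta)\le\alpha/4$. By Lemma 3.3, Step 3 starts with $V\le\alpha\delta$ and $\|v\|\le9\alpha$, and its step size is $\delta/\alpha$. Let $d=\|x-y\|$. Lemma 2.3 gives $\langle g-v,y-x\rangle\ge-\alpha\delta$, and so

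$$\frac{\alpha}{\delta}d^2\le\alpha\delta+d\,\omega(d).$$

If $d>\delta$, then $\omega(d)\le\alpha d/(4\delta)$, and hence $d^2\le\frac43\delta^2$. In every case $d\le\frac43\delta$. Therefore

$$\|g\|\le\|v\|+\frac\alpha\delta d+\omega(d)\le9\alpha+\frac43\alpha+\frac13\alpha\le\varepsilon .$$

A pass through Steps 1–3 with parameter $n'$ uses at most $2(91n'^2+1)\le184n'^2$ evaluations. The total is at most $\frac43\cdot184\cdot4M\le1000M$. There is one projection for every two evaluations. □

We turn to the lower bound. Fix a modulus $\omega$, a number $R>0$ and an integer $N\ge1$, and put $\rho=R/\sqrt N$. The letters $\alpha,\eta,\delta$ now receive new values. By the intermediate value theorem there is $\delta\in(0,\rho)$ with

$$\int_\delta^\rho\frac{\omega(u)}u\,du=\sqrt N\,\omega(\delta).$$

Put

$$\alpha=\omega(\delta),\qquad\eta=\frac{\alpha}{2\sqrt N},\qquad Q=\frac{\alpha^2}4 .$$

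Split the second integral in (2) according to whether $\rho e^{-s}\ge\delta$. Each part contributes at most $\alpha$ to $W_N$, so

$$W_N\le2\alpha. \tag{10}$$

For $t\in[\delta,\rho]$ define

$$\varphi(t)=\frac t{\omega(t)},\qquad a(t)=\frac\eta2\int_\delta^t\frac{\omega(u)}u\,du .$$

The function $a$ increases strictly from $0$ to $Q$, and $\varphi$ is continuous and nondecreasing. Let $\pi$ be the positive measure on $[0,Q]$ with $\pi([0,a(t)])=2\varphi(t)/\eta^2$. It has an atom at $0$. Define

$$\theta(b)=\int(b-c)_+^2\,d\pi(c),\qquad b\in\mathbb R.$$

Then $\theta\ge0$, and $\theta=0$ on $(-\infty,0]$. Under the substitution $c=a(u)$ we have $\pi([0,c])\,dc=du/\eta$. Fubini's theorem therefore gives

$$\theta(a(t))=2\int_0^{a(t)}(a(t)-c)\,\pi([0,c])\,dc=\int_\delta^t\!\int_u^t\frac{\omega(r)}r\,dr\,du\le t\,\omega(t). \tag{11}$$

The next lemma is the core of the lower bound. It will allow an adversary to add a new orthogonal component of size $\sigma$ to an average of its earlier answers.

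**Lemma 3.5.** *Let $(Y_{il})$ be a finite symmetric matrix with entries at most $Q$. For a probability vector $\lambda$, put $Y_i=\sum_l\lambda_lY_{il}$. Let $s=s(\lambda)\in[0,1]$ be a continuous function with $s\ge\sum_{i:Y_i>0}\lambda_i$. Then one can choose $t=t(\lambda)\in[\delta,\rho]$ and $\sigma=\sigma(\lambda)\in[0,s\,\omega(t)]$ such that:*

(i) *$\sigma$ and $\varphi(t)\sigma^2$ are continuous in $\lambda$;*

(ii) *either $\sigma=s\,\omega(t)$ or $\sum_i\lambda_iY_i\le2\eta\sigma$;*

(iii) $\displaystyle\sum_i\lambda_i\theta(Y_i-\eta\sigma)+\varphi(t)\sigma^2\le\frac12\sum_{i,l}\lambda_i\lambda_l\,\theta(Y_{il})$.

*Proof.* If $s=0$, take $t=\delta$ and $\sigma=0$. Then (ii) holds, and the left side of (iii) is zero.

Let $s>0$. Move $(t,\sigma)$ along a path with two legs. On the first, $t=\delta$ and $\sigma$ increases from $0$ to $s\omega(\delta)$. On the second, $\sigma=s\omega(t)$ and $t$ increases from $\delta$ to $\rho$. Along this path the function

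$$F=\sum_i\lambda_i\big(Y_i-\eta\sigma-a(t)\big)_+-\eta\sigma$$

is continuous and nonincreasing. It is nonnegative at the start. It is negative at the end, because $Y_i\le a(\rho)$. It decreases strictly on the first leg, and also on the second leg wherever the sum is positive, which includes a neighbourhood of any zero there. Hence $F$ has exactly one zero, which we take as $(t,\sigma)$.

By uniqueness, this zero depends continuously on $\lambda$ where $s>0$. The bound $\sigma\le s\omega(\rho)$ gives (i) where $s=0$. If the zero lies on the first leg, then $a(t)=0$ and $\sum_i\lambda_iY_i-\eta\sigma\le\eta\sigma$. This proves (ii).

For (iii), put $z=\eta\sigma$. Fix $c\in[0,Q]$, and let $u_i=(Y_i-z-c)_+$ and $h(c)=\sum_i\lambda_iu_i$. Then $(Y_i-c)u_i=u_i^2+zu_i$. The inequality $\frac12b_+^2\ge bw-\frac12w^2$ holds for all $b\in\mathbb R$ and $w\ge0$. Applying it with $b=Y_{il}-c$ and $w=u_i+u_l$ gives

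$$\begin{aligned}\frac12\sum_{i,l}\lambda_i\lambda_l(Y_{il}-c)_+^2&\ge2\sum_i\lambda_i(Y_i-c)u_i-\sum_i\lambda_iu_i^2-h(c)^2\\&=\sum_i\lambda_i(Y_i-z-c)_+^2+z^2-\big(h(c)-z\big)^2 .\end{aligned} \tag{12}$$

By the choice of $(t,\sigma)$ we have $h(a(t))=z$. If $c>a(t)$, then $0\le h(c)\le z$, so $z^2-(h(c)-z)^2\ge0$. If $c\le a(t)$, then $0\le h(c)-z\le s\,(a(t)-c)$, because only indices with $Y_i>0$ contribute to $h$. Integrating (12) against $\pi$, we obtain

$$\begin{aligned}\frac12\sum_{i,l}\lambda_i\lambda_l\theta(Y_{il})-\sum_i\lambda_i\theta(Y_i-z)&\ge z^2\pi([0,a(t)])-s^2\theta(a(t))\\&=2\varphi(t)\sigma^2-s^2\theta(a(t)).\end{aligned}$$

On the first leg $\theta(a(t))=0$. On the second, (11) gives $s^2\theta(a(t))\le s^2t\omega(t)=\varphi(t)\sigma^2$. This proves (iii). □

**Theorem 3.6.** *Let $H$ be infinite-dimensional and $C=H$. For every deterministic method with $N-1$ evaluations there is an operator $A$ satisfying Conditions 3.2 and 3.3 for which the output $\hat x$ satisfies $\|A\hat x\|\ge W_N/100$.*

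*Proof.* We may assume that $x_0=0$ and that the method makes exactly $N-1$ evaluations. Regard its output as an $N$-th query. Write the $k$-th query as $q_k/2$. We shall answer it with a vector $g_k/10$, and afterwards find an operator consistent with all the answers.

At stage $k$ we choose orthonormal vectors $e_k,f_k$ that are orthogonal to $q_1,\dots,q_k$ and to all earlier $e_j,f_j$. Each of these vectors $b$ receives a label $\ell(b)\in[\delta,\rho]$. We put $\ell(f_k)=\rho$ and choose $\ell(e_k)$ below. Let $P_r$ be the orthogonal projection onto the span of the vectors with label at most $r$. For $g,g'$ in the span of all $2N$ vectors, define

$$\|g\|_\varphi^2=\sum_b\varphi(\ell(b))\langle g,b\rangle^2,\qquad m(g)=\sum_{j=1}^N\langle g,e_j\rangle,$$

$$Y(g,g')=Q-\langle g,g'\rangle-\eta\,m(g)-\eta\,m(g'),\qquad \kappa(g,g')=\|g-g'\|_\varphi^2+\theta\big(Y(g,g')\big).$$

Let $G$ be the compact convex set of those $g$ in this span for which $\|P_rg\|\le2\omega(r)$ for all $r\in[\delta,\rho]$. Finally, put

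$$q_0=-2\rho\sum_{j=1}^Nf_j,\qquad g_0=0 .$$

Until the construction is complete, $q_0$ enters only through inner products with vectors already chosen. So nothing at stage $k$ depends on later stages.

We construct $g_k$ as a nonnegative combination of $e_1,f_1,\dots,e_k,f_k$ such that

$$g_k\in G,\qquad Y(g_k,g_k)\le0, \tag{13}$$

$$\langle g_k-g_i,q_k-q_i\rangle\ge\kappa(g_k,g_i),\qquad0\le i<k. \tag{14}$$

Suppose that $g_1,\dots,g_{k-1}$ have been found. For a probability vector $\lambda=(\lambda_0,\dots,\lambda_{k-1})$ put

$$\bar g=\sum_i\lambda_ig_i,\qquad \chi_i=\min\Big\{1,\Big(2-\frac{\langle\bar g,g_i\rangle}Q\Big)_+\Big\},\qquad s=\sum_i\lambda_i\chi_i .$$

Let $Y_{il}=Y(g_i,g_l)$. Since all coordinates are nonnegative, $Y_{il}\le Q$. Moreover $Y_i=Y(\bar g,g_i)$, and $Y_i>0$ implies $\chi_i=1$. So Lemma 3.5 applies and provides $t$ and $\sigma$. The candidate answer associated with $\lambda$ is

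$$g=\bar g+\sigma e_k+\lambda_0\,\omega(\rho)f_k,\qquad\text{with }\ell(e_k)=t .$$

**Claim 1.** *Every candidate satisfies (13).*

Fix $r\in[\delta,\rho]$. For every $i$ we have $\langle P_r\bar g,P_rg_i\rangle\le4\omega(r)^2$. If $\chi_i>0$, nonnegativity of the coordinates gives the better bound

$$\langle P_r\bar g,P_rg_i\rangle\le\langle\bar g,g_i\rangle\le2Q\le\tfrac12\omega(r)^2 .$$

Averaging over $i$, we get $\|P_r\bar g\|^2\le\big(4(1-s)+\frac s2\big)\omega(r)^2$. We have $\sigma\le s\omega(t)$, and $\lambda_0\le s$ because $\chi_0=1$. So each of the two new coordinates contributes at most $s^2\omega(r)^2$ to $\|P_rg\|^2$. Therefore $\|P_rg\|^2\le4\omega(r)^2$, and $g\in G$.

Next,

$$Y(g,g)\le Y(\bar g,\bar g)-\sigma^2-2\eta\sigma,\qquad Y(\bar g,\bar g)=\sum_i\lambda_iY_i\le Q-\|\bar g\|^2 .$$

This gives $Y(g,g)\le0$ if $\|\bar g\|^2>Q$, and also if the second alternative in Lemma 3.5(ii) holds. In the remaining case $\|\bar g\|^2\le Q$ and $\sigma=s\omega(t)$. From $\chi_i\ge1-\langle\bar g,g_i\rangle/(2Q)$ we then get $s\ge\frac12$. Hence $\sigma^2\ge\alpha^2/4=Q$, and again $Y(g,g)\le0$.

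**Claim 2.** *Some candidate satisfies (14).*

Let $S_i(\lambda)=\langle g-g_i,q_k-q_i\rangle-\kappa(g,g_i)$. We have

$$\kappa(g,g_i)=\|\bar g-g_i\|_\varphi^2+\varphi(t)\sigma^2+\lambda_0^2\rho\,\omega(\rho)+\theta(Y_i-\eta\sigma),$$

so $S_i$ is continuous by Lemma 3.5(i). The identity

$$\sum_i\lambda_i\|\bar g-g_i\|_\varphi^2=\frac12\sum_{i,l}\lambda_i\lambda_l\|g_i-g_l\|_\varphi^2 \tag{15}$$

and Lemma 3.5(iii) give

$$\sum_i\lambda_i\kappa(g,g_i)\le\frac12\sum_{i,l}\lambda_i\lambda_l\kappa(g_i,g_l)+\lambda_0^2\rho\,\omega(\rho). \tag{16}$$

The vectors $e_k,f_k$ are orthogonal to $q_0,\dots,q_k$, except that $\langle f_k,q_0\rangle=-2\rho$. Hence, by (5),

$$\sum_i\lambda_i\langle g-g_i,q_k-q_i\rangle=\frac12\sum_{i,l}\lambda_i\lambda_l\langle g_i-g_l,q_i-q_l\rangle+2\lambda_0^2\rho\,\omega(\rho). \tag{17}$$

For $i\ne l$, the inner product on the right is at least $\kappa(g_i,g_l)$, by the induction hypothesis. For $i=l\ge1$ both numbers vanish, by (13). For $i=l=0$ the inner product vanishes, while $\kappa(g_0,g_0)=\theta(Q)\le\rho\omega(\rho)$ by (11). Subtracting (16) from (17), we find

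$$\sum_i\lambda_iS_i(\lambda)\ge\big(2-\tfrac12-1\big)\lambda_0^2\rho\,\omega(\rho)\ge0 .$$

Lemma 2.1 gives $\lambda$ with all $S_i(\lambda)\ge0$. We take its candidate as $g_k$ and its value of $t$ as $\ell(e_k)$. This completes the induction.

**Claim 3.** *There is a map $B:H\to G$ with $Bq_i=g_i$ for $0\le i\le N$ and*

$$\langle Bx-Bx',x-x'\rangle\ge\|Bx-Bx'\|_\varphi^2,\qquad\forall\,x,x'\in H. \tag{18}$$

Call a subset of $H\times G$ admissible if any two of its elements satisfy $\langle g-g',x-x'\rangle\ge\|g-g'\|_\varphi^2$. An admissible set is the graph of a function. By (14), the pairs $(q_i,g_i)$ form an admissible set. By Zorn's lemma it lies in a maximal one, say $\Gamma$.

Let $x\in H$, and take finitely many pairs $(x_i,h_i)\in\Gamma$. For $\bar h=\sum_i\lambda_ih_i$, (5) and (15) give

$$\sum_i\lambda_i\big(\langle\bar h-h_i,x-x_i\rangle-\|\bar h-h_i\|_\varphi^2\big)\ge0 .$$

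By Lemma 2.1, some $h\in G$ makes $(x,h)$ compatible with all the chosen pairs. Since $G$ is compact, some $h\in G$ makes $(x,h)$ compatible with all of $\Gamma$. By maximality $(x,h)\in\Gamma$. Thus $\Gamma$ is the graph of the required map.

**Claim 4.** *$B$ has modulus $5\omega$.*

Let $d=\|x-x'\|>0$ and $D=Bx-Bx'$. By (18), $\|D\|_\varphi^2\le d\|D\|$. If $d\le\delta$, then $\|D\|\le d/\varphi(\delta)\le\omega(d)$. If $d\ge\rho$, then $\|D\|\le4\omega(\rho)\le4\omega(d)$. If $\delta<d<\rho$, then

$$\|P_dD\|\le4\omega(d),\qquad\varphi(d)\|D-P_dD\|^2\le d\|D\| .$$

Hence $\|D\|^2\le16\omega(d)^2+\omega(d)\|D\|$, which gives $\|D\|\le5\omega(d)$. This proves Claim 4.

Now put $Ax=B(2x)/10$. This operator is monotone and has modulus $\omega$. It vanishes at $q_0/2$, a point of norm $R$. It agrees with all the answers given, so the method applied to $A$ returns $\hat x=q_N/2$, and $A\hat x=g_N/10$.

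By the Cauchy–Schwarz inequality, $m(g_N)\le\sqrt N\|g_N\|$. So (13) gives

$$\frac{\alpha^2}4=Q\le\|g_N\|^2+2\eta\,m(g_N)\le\|g_N\|^2+\alpha\|g_N\| .$$

Thus $\|g_N\|\ge\alpha/5$. By (10), $\|A\hat x\|\ge\alpha/50\ge W_N/100$. □

**Theorem 3.7.** *Let $H$ be infinite-dimensional. For every modulus $\omega$, every $R>0$ and every integer $N\ge1$,*

$$\frac1{200}\,W_N\le E_N(\omega,R)\le44000\,W_N .$$

*Proof.* Theorem 3.6 and Lemma 2.2 give $E_N\ge W_{N+1}/100\ge W_N/200$.

If $N\ge1000$, apply Theorem 3.4 with $M=N/1000$ and $\varepsilon=44W_M$. By Lemma 2.2, $\varepsilon\le44000W_N$.

If $N<1000$, return $y=P_C(x_0-\tau Ax_0)$ with $\tau=R/\omega(R)$. Since $p=P_C(p-\tau Ap)$, we have $\|y-p\|\le2R$ and $\|y-x_0\|\le3R$. Lemmas 3.1 and 2.2 then give

$$\operatorname{res}(y)\le3R/\tau+\omega(3R)\le6\omega(R)\le12W_1\le12000\,W_N .\qquad\square$$

**Remark 3.8.** Several ingredients are borrowed.

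(i) Step 1 is Tseng's method [20] with the ergodic certificate of Monteiro and Svaiter [15]. Keeping a single aggregate is a device of bundle methods [12]. Treating a non-Lipschitz operator as Lipschitz up to an error comes from universal methods [18, 19].

(ii) The adversary is a resisting oracle in the sense of [17]. Claim 3 of Theorem 3.6 is the extension argument of Debrunner and Flor [7]. Inequality (12) is a one-sided form of Hoeffding's projection inequality [10].

The new ingredients are Step 2 with its concave potential, and the margin $\theta(Y(g,g'))$ with Lemma 3.5.

**Remark 3.9.** Our results compare with [11, Theorem 3.5] as follows.

(i) We keep uniform continuity in full generality, need no weak continuity, and obtain a rate that no deterministic method can improve.

(ii) We assume monotonicity and a known bound $R$. We estimate the residual, and make no claim of strong convergence.

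(iii) The lower bound applies to every larger class of operators, including pseudomonotone ones with modulus $\omega$. It covers all deterministic choices of inertia, viscosity terms and line searches.

(iv) Let $T:H\to H$ be nonexpansive and let $p\in F(T)\cap VI(C,A)$. Then $A+I-T$ is monotone with modulus $\omega(t)+2t$, and

$$\langle Ax+x-Tx,x-p\rangle\ge\tfrac12\|x-Tx\|^2,\quad\forall\,x\in C.$$

Hence $VI(C,A+I-T)=F(T)\cap VI(C,A)$, and Theorem 3.4 applies to this formulation of the common solution problem. We do not claim optimality for the two residuals taken separately.

## 4. Examples

We evaluate (2) for several moduli. The symbol $\asymp$ means equality up to constant factors, and $H$ is infinite-dimensional in Examples 4.1–4.3.

**Example 4.1.** Let $\omega(t)=Lt^\nu$ with $0<\nu\le1$. Then

$$W_N=LR^\nu N^{-\nu/2}\,\frac{1-e^{-\nu\sqrt N}}{\nu\sqrt N},\qquad\text{so}\qquad E_N\asymp\frac{LR^\nu N^{-\nu/2}}{1+\nu\sqrt N}.$$

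The constants do not depend on $\nu$. For $\nu=1$ this is the known rate $LR/N$.

**Example 4.2.** Let $\omega(t)=\min\{Lt,M\}$, which describes $L$-Lipschitz operators whose range has diameter at most $M$. Put $K=\log\big(LR/(M\sqrt N)\big)$. Then

$$W_N=\frac M{\sqrt N}\int_0^{\sqrt N}\min\{1,e^{K-s}\}\,ds .$$

Hence $E_N\asymp LR/N$ if $K\le0$, and $E_N\asymp M\min\{1,(1+K)/\sqrt N\}$ if $K\ge0$.

Suppose that $\varepsilon/M$ is below a small absolute constant and that $LR\varepsilon\ge M^2$. Solving for $N$ shows that the number of evaluations needed for residual $\varepsilon$ is of the exact order

$$\frac{M^2}{\varepsilon^2}\Big(1+\log\frac{LR\varepsilon}{M^2}\Big)^2 .$$

**Example 4.3.** Fix $a>0$, $R>0$ and a modulus that equals $\log^{-a}(1/t)$ for small $t$. As $N\to\infty$,

$$W_N\asymp N^{-1/2}\int_0^{\sqrt N}(s+\log N)^{-a}\,ds .$$

Table 1 lists the resulting rates. Here the constants depend on the modulus and on $R$.

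TABLE 1. Optimal residual for the modulus $\log^{-a}(1/t)$

| Exponent | $0<a<1$ | $a=1$ | $a>1$ |
|---|---|---|---|
| Order of $E_N$ | $N^{-a/2}$ | $N^{-1/2}\log N$ | $N^{-1/2}(\log N)^{1-a}$ |

More generally, $\sqrt N\,W_N\le\int_0^{R/\sqrt N}\omega(t)\,dt/t$. So $E_N=o(N^{-1/2})$ whenever $\omega$ satisfies the Dini condition $\int_0^1\omega(t)\,dt/t<\infty$.

**Example 4.4.** Let $H=C=\mathbb R$ and $Ax=\frac12\omega(|x|)\operatorname{sign}x$. Apply the method of [11] with $T=I$, $f\equiv1$ and $\beta_n=1/(n+1)$, under the hypotheses of [11, Theorem 3.5], and suppose that it does not stop. In the notation of that paper,

$$x_{n+1}=\beta_n+\gamma_nx_n+(1-\beta_n-\gamma_n)z_n .$$

By [11, Lemma 3.3] and the condition on the inertial term, $|z_n|\le|w_n|\le|x_n|+o(\beta_n)$. Hence $|x_n|+|x_{n+1}|\ge(1-o(1))\beta_n$, and for all large $n$,

$$\max\{|Ax_n|,|Ax_{n+1}|\}\ge\tfrac12\,\omega(\beta_n/3).$$

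For the moduli of Example 4.3, the right side is of order $(\log n)^{-a}$. On the same operators, Algorithm 3.1 attains the polynomial rates of Table 1.

## REFERENCES

[1] Z. Allen-Zhu, How to make the gradients small stochastically: Even faster convex and nonconvex SGD, *Advances in Neural Information Processing Systems*, **31** (2018).

[2] R. S. Burachik, C. A. Sagastizábal and B. F. Svaiter, ε-Enlargements of maximal monotone operators: Theory and applications, in *Reformulation: Nonsmooth, Piecewise Smooth, Semismooth and Smoothing Methods*, Kluwer, 1999, 25–43.

[3] Y. Cai, A. Oikonomou and W. Zheng, Accelerated algorithms for constrained nonconvex-nonconcave min-max optimization and comonotone inclusion, *International Conference on Machine Learning*, 2024.

[4] L. Chen and L. Luo, Near-optimal algorithms for making the gradient small in stochastic minimax optimization, *J. Mach. Learn. Res.*, **25** (2024).

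[5] C. D. Dang and G. Lan, On the convergence properties of non-Euclidean extragradient methods for variational inequalities with generalized monotone operators, *Comput. Optim. Appl.*, **60** (2015), 277–310.

[6] D. Davis and D. Drusvyatskiy, Complexity of finding near-stationary points of convex functions stochastically, arXiv:1802.08556.

[7] H. Debrunner and P. Flor, Ein Erweiterungssatz für monotone Mengen, *Arch. Math.*, **15** (1964), 445–447.

[8] J. Diakonikolas, Halpern iteration for near-optimal and parameter-free monotone inclusion and strong solutions to variational inequalities, *Conference on Learning Theory*, 2020.

[9] P. Hartman and G. Stampacchia, On some non-linear elliptic differential-functional equations, *Acta Math.*, **115** (1966), 271–310.

[10] W. Hoeffding, A class of statistics with asymptotically normal distribution, *Ann. Math. Statist.*, **19** (1948), 293–325.

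[11] S. Hu, Y. Wang, B. Tan and F. Wang, Inertial iterative method for solving variational inequality problems of pseudo-monotone operators and fixed point problems of nonexpansive mappings in Hilbert spaces, *J. Ind. Manag. Optim.*, doi:10.3934/jimo.2022060.

[12] K. C. Kiwiel, An aggregate subgradient method for nonsmooth convex minimization, *Math. Program.*, **27** (1983), 320–341.

[13] A. Klimza, A. Gasnikov, F. Stonyakin and M. Alkousa, Universal methods for variational inequalities: Deterministic and stochastic cases, arXiv:2407.17519.

[14] S. Lee and D. Kim, Accelerated algorithms for stochastic monotone inclusions with fixed queries, arXiv:2609.35631.

[15] R. D. C. Monteiro and B. F. Svaiter, On the complexity of the hybrid proximal extragradient method for the iterates and the ergodic mean, *SIAM J. Optim.*, **20** (2010), 2755–2787.

[16] A. Nemirovski, Prox-method with rate of convergence O(1/t) for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems, *SIAM J. Optim.*, **15** (2004), 229–251.

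[17] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[18] Yu. Nesterov, Universal gradient methods for convex optimization problems, *Math. Program.*, **152** (2015), 381–404.

[19] F. Stonyakin, A. Gasnikov, P. Dvurechensky, M. Alkousa and A. Titov, Generalized mirror prox for monotone variational inequalities: Universality and inexact oracle, arXiv:1806.05140.

[20] P. Tseng, A modified forward-backward splitting method for maximal monotone mappings, *SIAM J. Control Optim.*, **38** (2000), 431–446.

[21] T. Yoon and E. K. Ryu, Accelerated algorithms for smooth convex-concave minimax problems with O(1/k²) rate on squared gradient norm, *International Conference on Machine Learning*, 2021.
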